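# Every Semialgebraic Problem Has a Well-Behaved Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm is well behaved if its computed result is close to the exact result for slightly perturbed data. We work in the standard model of rounding, where each arithmetic operation, root extraction and loading of a constant commits an arbitrary relative error of at most $\varepsilon$. We prove that every semialgebraic problem of fixed size has a well-behaved algorithm whose error constants do not depend on the problem. For any $\theta>0$ there is a fixed program which, for all data and all sufficiently small $\varepsilon$, has componentwise relative backward and forward errors of at most $(1+\theta)\varepsilon$ each, and performs $O(\log\log(1/\varepsilon))$ operations. In general neither constant can be less than 1. In particular, the whole course of a finite simplex method can be computed so that it is the exact course for one slightly perturbed linear program, even under degeneracy. The length of the program and the threshold on $\varepsilon$ depend on the problem and on $\theta$, and we give no bounds for them.

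## 1. INTRODUCTION

The subject of this paper is the existence of well-behaved algorithms in floating-point (fl) arithmetic with relative precision $\varepsilon$. An algorithm is *well behaved* (see [13]) if it returns a slightly perturbed solution for slightly perturbed data. The property is also called mixed forward-backward stability.

Ogryczak [16] argued that the simplex method lacks this property on degenerate problems, even when every basic system is solved by a well-behaved technique such as that of Bartels and Golub [2]. This raises a question that goes beyond linear programming (LP). Is such a failure always the fault of the algorithm? Or can a problem, through its degenerate cases and discontinuous decisions, exclude good behavior altogether?

We answer the question for all semialgebraic problems of fixed size. These include linear and semidefinite programming, structured eigenvalue problems, polynomial equations and convex hulls. For sufficiently small $\varepsilon$, each can be solved essentially as if the data were rounded once, the problem were solved exactly, and the results were rounded once. The error constants do not depend on the conditioning, the degree or the number of variables.

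Section 2 describes the model of computation and states the two results from real algebraic geometry that we need. Section 3 gives lower bounds. Section 4 proves the principal result, Theorem 4.1. There we also show that the constants at most double if roots are available only to within a factor of 2. Moreover, the perturbed data can be kept in any prescribed semialgebraic class, with the optimal backward constant $2+\theta$. Section 5 returns to the simplex method.

The closest earlier work is that of Demmel, Dumitriu and Holtz [9]. They ask which polynomials can be evaluated with small relative error *at the given data* in the standard model, and show that even $x_1+x_2+x_3$ cannot. Our theorem shows that all such obstructions disappear when the data may move by about one rounding error.

Beltrán, Noferini and Vannieuwenhoven [3] give conditions for composing forward stable algorithms, and Zielinski and Hsu [21] derive backward error bounds for given programs. Shirayanagi and Sweedler [20] stabilize arbitrary algebraic algorithms, but at a precision that depends on the input. For the simplex method, Casablanca et al. [8] combine tolerances with increasing precision.

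On machines with suitable rounding properties one can simulate higher precision (see Priest [18]). That device is unavailable in the standard model, in which most stability proofs are carried out. Our programs use one precision, and they perform too few operations to read the digits of the data.

The proof rests on the preparation theorem of Parusiński [17] and Lion and Rolin [14], in the form given by Miller [15]. We also use an idea familiar from eigenvalue computations [10, 12]: a number is represented by its offset from a nearby special point, and the origin is shifted again inside clusters. The main task is to obtain error constants that are *independent of the problem*. Passing to high powers then reduces them to $1+\theta$.

## 2. PRELIMINARIES

A *program* acts on real numbers and receives its data exactly. Its rounded operations are

1. loading a constant from a finite list of real numbers belonging to the program;
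2. addition, subtraction, multiplication and division;
3. extracting the $k$th root of a positive number, for $k$ in a finite list.

Each returns the exact result multiplied by $1+\delta$, where $|\delta|\le\varepsilon$ and $\delta$ is otherwise arbitrary. There is no overflow or underflow. Copying, changing a sign, and branching on whether a stored number is negative, zero or positive are exact. Absolute values, comparisons and odd roots of arbitrary numbers are therefore available.

The only loops are unnested ones, each repeated
$$\ell=\lceil\log_2\log_2(1/\varepsilon)\rceil$$
times. A fixed program thus performs $O(\log\log(1/\varepsilon))$ operations.

**DEFINITION 2.1.** A program is *well behaved for* $f:R^n\to R^s$ *with constants* $(\alpha,\beta)$ if there is an $\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$, every $x\in R^n$ and every choice of rounding errors, the program returns a vector $v$ such that, for some $x'\in R^n$,
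$$|x_i'-x_i|\le\alpha\varepsilon|x_i|,\qquad |v_j-f_j(x')|\le\beta\varepsilon|f_j(x')|\qquad\text{for all } i,j. \tag{2.1}$$

One vector $x'$ serves all the results, and $\varepsilon_0$ does not depend on $x$. For small $\varepsilon$, (2.1) preserves zeros and signs. Hence discrete answers, coded by zeros and ones, are exactly right for $x'$.

Throughout, the constants in $O(\cdot)$ and the meaning of "small $\varepsilon$" may depend on the problem, but not on the data or the rounding errors. Put $\bar\varepsilon=-\log(1-\varepsilon)=\varepsilon+O(\varepsilon^2)$. We write
$$u=v\langle K\rangle\quad\text{if}\quad u=ve^{\eta}\ \text{ with }\ |\eta|\le K\bar\varepsilon .$$
A rounded operation contributes a factor $\langle1\rangle$. Further, $\langle K\rangle\langle L\rangle=\langle K+L\rangle$ and $\langle K\rangle^r=\langle |r|K\rangle$.

A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is; it need not be continuous. Such maps are closed under composition, arithmetic operations, rational powers and definition by cases. Every semialgebraic relation has a semialgebraic selection (see [5]). Thus a problem with several solutions, or none, is represented by a map that returns one solution or a flag.

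A *Nash function* is a real analytic function whose germs are algebraic over the polynomials. The following theorem is Miller's version [15] of the preparation theorem, applied to the Weierstrass system of algebraic power series.

**THEOREM 2.2.** *Let $f:R^n\times R\to R$ be semialgebraic. Then $R^{n+1}$ is the union of finitely many graphs $\{x\in B,\ y=p(x)\}$ and bands $\{x\in B,\ p(x)<y<q(x)\}$ such that on each band, for $y\ne c(x)$,*
$$f(x,y)=a(x)\,|y-c(x)|^{r}\,U(\xi),\qquad \xi_i=b_i(x)\,|y-c(x)|^{r_i}. \tag{2.2}$$
*Here $B,p,q,a,b_i,c$ are semialgebraic, and the boundaries of a band may be infinite. The exponents are rational. The vector $\xi$ stays in a compact set $\Xi\subset R^k$, and $U$ is a positive Nash function on a neighborhood of $\Xi$.*

We also need the local form of a theorem of Artin and Mazur [1] (see [5, Section 8.4]).

**THEOREM 2.3.** *Let $G$ be a Nash function near $0\in R^k$, with $G(0)=0$. There is a square polynomial system $P(h,z)=0$ in the unknowns $z$, with $P(0,0)=0$ and $\partial P/\partial z$ nonsingular at the origin, whose solution $z(h)$ through the origin has first component $G(h)$.*

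## 3. NECESSARY CONDITIONS FOR GOOD BEHAVIOR

The bounds of this section hold even if a different program is used for each $\varepsilon$.

**LEMMA 3.1.** *Consider the execution of a program on $x$ in which all $\delta$ vanish, and let $(1+\varepsilon)^{-1}\le\lambda\le1+\varepsilon$. There is an admissible execution on $\lambda x$ in which every stored number is multiplied by $\lambda$.*

*Proof.* Take $1+\delta=\lambda$ for constants and quotients, $1+\delta=1$ for sums and differences, $1+\delta=\lambda^{-1}$ for products, and $1+\delta=\lambda^{1-1/k}$ for $k$th roots. All sign tests keep their outcomes. ∎

**THEOREM 3.2.** *Let $(\alpha,\beta)$ be constants of good behavior for $f:R\to R$.*

(1) *If $f(x)=1$ for $x\ge1$ and $f(x)=-1$ otherwise, then $\alpha\ge1$.*

(2) *If $f\equiv1$, then $\beta\ge1$.*

(3) *Let $f(x)$ be the real root of $z^5+z=x$. If the stored constants belong to a fixed finite set of algebraic numbers and the roots have bounded order, then $\Omega(\log\log(1/\varepsilon))$ operations are necessary.*

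*Proof.* Put $\lambda=1+\varepsilon$. By Lemma 3.1 there are executions on the data $\lambda$ and $\lambda^{-1}$ that return $\lambda v$ and $\lambda^{-1}v$ for the same $v$.

In case (1) the two results have the same sign. So one of the two data has to be moved across the point 1, and $\alpha\varepsilon\ge\varepsilon/(1+\varepsilon)$. In case (2) we get $\lambda^2\le(1+\beta\varepsilon)/(1-\beta\varepsilon)$. Both claims follow as $\varepsilon\to0$.

For (3), let $L$ be the real number field generated by the constants, and let $K$ bound the orders of the roots. The polynomial $z^5+z$ has four distinct critical values, so $z^5+z-X$ has Galois group $S_5$ over $L(X)$. By Hilbert's irreducibility theorem, the group remains $S_5$ for some value $X=x_0\in L$ (see [19]).

An error-free execution of $T$ operations on $x_0$ returns a number $v$ in a radical extension of $L$ of degree at most $K^T$. Hence $v\ne f(x_0)$. An operation at most doubles the largest absolute logarithmic height, apart from an additive constant, so $v$ has height $O(2^T)$. Liouville's inequality (see [6]) gives
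$$|v-f(x_0)|\ge\exp\bigl(-O((2K)^T)\bigr).$$
Since $f$ is Lipschitz, good behavior gives $|v-f(x_0)|=O(\varepsilon)$. The bound on $T$ follows. ∎

## 4. PRINCIPAL RESULT

**THEOREM 4.1.** *For every semialgebraic map $f:R^n\to R^s$ and every $\theta>0$ there is a program that is well behaved for $f$ with constants $(1+\theta,1+\theta)$. It performs $O(\log\log(1/\varepsilon))$ operations.*

We first show how to evaluate the factor $U$ in (2.2) with an error constant that does not depend on $U$.

**LEMMA 4.2.** *Let $G$ be a Nash function near $0\in R^k$, with $G(0)=0$. There are a constant $C$ and a program which, for all sufficiently small $h$ and $\varepsilon$, computes $G(h)$ with absolute error at most $C\varepsilon\|h\|$.*

*Proof.* Take $P$ from Theorem 2.3, normalized so that $J=\partial P/\partial z$ is the identity at the origin. Perform $\ell$ Newton steps from $z=0$. Evaluate the polynomials term by term and invert $J$ by Cramer's rule.

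Let $e_j$ be the distance from the $j$th computed iterate to $z(h)$, so that $e_0\le C_0\|h\|$ for a constant $C_0$. As long as $e_j\le2C_0\|h\|$, the iterate is $O(\|h\|)$. Since $P$ has no constant term, its value is then $O(\|h\|)$ and is computed with error $O(\varepsilon\|h\|)$. The matrix $J^{-1}$ is bounded and is computed with error $O(\varepsilon)$. Therefore
$$e_{j+1}\le C_1e_j^2+C_2\varepsilon\|h\|.$$
If $4C_0C_1\|h\|\le1$ and $\varepsilon$ is small, induction gives
$$e_j\le\bigl(2^{1-2^j}C_0+2C_2\varepsilon\bigr)\|h\|\le 2C_0\|h\|.$$
It remains to note that $2^{-2^\ell}\le\varepsilon$. ∎

**LEMMA 4.3.** *Let $U$ be a positive Nash function on a neighborhood of a compact set $\Xi\subset R^k$, and let $K\ge1$. There are an odd integer $N$ and a program with the following property for small $\varepsilon$. Given numbers $Z_i=\xi_i^N\langle K\rangle$, where $\xi\in\Xi$, it returns $U(\xi)\langle6\rangle$.*

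*Proof.* Let $\Lambda\ge1$ bound both $\max_i|\partial_i\log U|$ and $\sum_i|\xi_i\,\partial_i\log U|$ on a compact neighborhood of $\Xi$. Choose an odd $N\ge\Lambda(K+2)$.

Fix $z\in\Xi$ and put $I=\{i:z_i\ne0\}$. We first treat those $\xi$ that lie in a small cube centered at $z$. For $i\in I$ load $\zeta_i=z_i^N\langle1\rangle$. Compute
$$h_i=\mathrm{fl}\bigl((Z_i-\zeta_i)/\zeta_i\bigr)\quad(i\in I),\qquad h_i=\mathrm{fl}\bigl(Z_i^{1/N}\bigr)\quad(i\notin I).$$
By shrinking the cube and taking $\varepsilon$ small, we can make $h$ as small as we wish. For $i\in I$ we have $h_i=(Z_i/\zeta_i-1)\langle2\rangle$. Once $|h_i|\le\frac14$, this implies
$$1+h_i=(Z_i/\zeta_i)\langle1\rangle=(\xi_i/z_i)^N\langle K+2\rangle .$$

Define $\Phi_i(h)=z_i(1+h_i)^{1/N}$ for $i\in I$, and $\Phi_i(h)=h_i$ otherwise. Then
$$\Phi_i(h)=\xi_i\langle(K+2)/N\rangle\quad(i\in I),\qquad \Phi_i(h)=\xi_i\langle2\rangle\quad(i\notin I).$$
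Apply the mean value theorem to $\log U$ as a function of the logarithms of the nonzero $|\xi_i|$. The indices in $I$ contribute at most $\Lambda(K+2)\bar\varepsilon/N\le\bar\varepsilon$. The others contribute at most $3\Lambda\bar\varepsilon\sum_{i\notin I}|\xi_i|$, which is at most $\bar\varepsilon$ if the cube is small. Thus
$$U(\Phi(h))=U(\xi)\langle2\rangle. \tag{4.1}$$

The function $G(h)=U(\Phi(h))/U(z)-1$ is Nash near 0 and vanishes there. Let $\hat G$ be its value computed by Lemma 4.2. Shrink the cube so that $C\|h\|\le\frac12$ and $|G(h)|\le\frac14$. Then $1+\hat G=(1+G(h))\langle1\rangle$. Load $u=U(z)\langle1\rangle$ and return
$$\mathrm{fl}(u+u\hat G)=u(1+\hat G)\langle2\rangle=U(\Phi(h))\langle4\rangle .$$
By (4.1) this is $U(\xi)\langle6\rangle$.

Let $\rho_z$ be the radius of the cube obtained for $z$. Finitely many of the cubes of radii $\rho_z/2$ cover $\Xi$. The program finds $\xi$ with absolute error $O(\varepsilon)$ by extracting the roots of the $Z_i$. It then selects one of these finitely many centers $z$ whose computed distance from $\xi$ in the maximum norm is below $3\rho_z/4$. For small $\varepsilon$ such a center exists, and its full cube contains $\xi$. ∎

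The next lemma adds one variable. Its essential feature is that the number 18 does not depend on $f$.

**LEMMA 4.4.** *Suppose Theorem 4.1 holds for all semialgebraic maps of $n$ variables, and let $f:R^n\times R\to R^s$ be semialgebraic. There is a program which, for small $\varepsilon$ and all $(x,y)$, returns numbers $f_j(x',y')\langle18\rangle$, $j=1,\dots,s$, where $x_i'=x_i\langle2\rangle$ and $y'=y\langle11\rangle$.*

*Proof.* Apply Theorem 2.2 to every $f_j$. Call the following functions of $x$ *marks*: the zero function, the functions defining the graphs, the finite boundaries of the bands, and the centers $c$. Every function of $x$ occurring in this proof is extended by zero where it is undefined.

The program begins with one call of the $n$-variable program, with $\theta=\frac12$, for a finite list of semialgebraic functions $g$. This fixes a point $x'$ with $x_i'=x_i\langle2\rangle$ and supplies all the values $g(x')\langle2\rangle$. The list contains

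- the indicator functions of all the sets $B$;
- all differences of marks;
- the functions $f_j(x,m(x))$ for all marks $m$;
- the coefficients requested in Step 2 below.

We check at the end that the list can be fixed in advance. From now on all functions of $x$ are taken at $x'$.

*Step 1: choice of an origin.* We maintain a mark $m$ and a stored number $t$, starting from $m=0$ and $t=y$. While $t\ne0$, try each mark $\tilde m$ as follows. Put $d=\tilde m-m$, take the supplied value $\hat d=d\langle2\rangle$, and compute $\tilde t=\mathrm{fl}(t-\hat d)$. If $\mathrm{fl}(|\tilde t|+|\tilde t|)\le|t|$, replace $(m,t)$ by $(\tilde m,\tilde t)$ and begin the trials again. Stop when $t=0$ or when all marks are rejected.

For small $\varepsilon$, acceptance implies $|\tilde t|\le0.51|t|$, and rejection implies $|\tilde t|\ge0.49|t|$. On acceptance we have $|t-\hat d|\le0.52|t|$ and $|d|\le1.53|t|$. The represented point $m+t$ then changes by
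$$\bigl|(d-\hat d)+\bigl(\tilde t-(t-\hat d)\bigr)\bigr|\le4\varepsilon|t| .$$
The offsets decrease geometrically. Hence, from any state $(m,t)$ onward, the total change of the represented point is at most $9\varepsilon|t|$.

It follows that no mark is visited twice. Otherwise its two offsets would differ by at most $9\varepsilon|t|$ and also by at least $0.49|t|$, where $t\neq0$ is the earlier one. So Step 1 has bounded length and can be written without a loop. It ends with
$$|m+t-y|\le9\varepsilon|y|,\qquad |t|\le|y|. \tag{4.2}$$

If $t=0$, put $y'=m$. The values $f_j(x',y')\langle2\rangle$ have already been supplied, and we are done. Assume from now on that $t\ne0$.

*Step 2: choice of $y'$, and monomials.* Compute $T=|t|^M\langle M-1\rangle$ by repeated multiplication, where the positive integer $M$ is specified below. Define, without computing them,
$$t'=\operatorname{sign}(t)\,T^{1/M},\qquad y'=m+t'.$$
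Then $t'=t\langle1\rangle$, and (4.2) gives $y'=y\langle11\rangle$.

Let $\rho\ne0$ be rational and suppose that $M/|\rho|$ is an integer. Then $|t'|^{|\rho|}$ is a single root of the stored number $T$. So, for any function $b$ on the list, one root and one multiplication or division give
$$b\,|t'|^{\rho}\,\langle4\rangle . \tag{4.3}$$
This also holds trivially for $\rho=0$.

We claim that for every mark $\tilde m$, with $d=\tilde m-m$,
$$|y'-\tilde m|=|t'-d|\ge|t'|/3, \tag{4.4}$$
and that $y'-\tilde m$ has the sign of the rejected trial value $\tilde t$. If $|d|>3|t|$, then (4.4) is clear and both numbers have the sign of $-d$. Otherwise $t'-d=\tilde t+O(\varepsilon|t|)$, while $|\tilde t|\ge0.49|t|$. This proves the claim.

Thus $y'$ differs from every mark, and its position relative to every mark is known. The program also knows which sets $B$ contain $x'$. For each $j$ it can therefore name a band of $f_j$ that contains $(x',y')$.

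*Step 3: powers of the distance to a center.* Let $c$ be a mark, $b$ a semialgebraic function of $x$, and $\rho$ a rational number. We show how to compute
$$b\,|y'-c|^{\rho}\,\langle11\rangle . \tag{4.5}$$
Put $d=c-m$, and compare $|t|$ with the supplied value $|\hat d|$. If $|\hat d|\ge|t|$, put $\tau=t'/d$ and $\mu=b|d|^\rho$. Otherwise put $\tau=d/t'$ and $\mu=b|t'|^\rho$.

In both cases $|\tau|\le1+O(\varepsilon)$. By (4.4) we have $|1-\tau|\ge|\tau|/3$ in the first case and $|1-\tau|\ge1/3$ in the second. Hence $\tau\in[-2,\frac34]$, and
$$b\,|y'-c|^\rho=\mu\,(1-\tau)^\rho .$$
Apply Lemma 4.3 to the function $(1-\tau)^\rho$ on $[-2,\frac34]$, with $K=4$. The required power $\tau^N$ is, up to a known sign, a monomial of the form (4.3). So is $\mu$. We obtain $(1-\tau)^\rho\langle6\rangle$ and $\mu\langle4\rangle$, and one multiplication gives (4.5).

*Step 4: evaluation.* For each $j$ use the representation (2.2) on the band found in Step 2. Apply Lemma 4.3 to its function $U$, with $K=11$. The required powers $\xi_i^N$ are of the form (4.5), and so is $a|y'-c|^r$. We obtain $U(\xi)\langle6\rangle$ and $a|y'-c|^r\langle11\rangle$. One multiplication gives $f_j(x',y')\langle18\rangle$.

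It remains to fix the list and $M$. Over all bands, Step 4 requests finitely many expressions (4.5). For each of these, each possible final mark $m$ and each of the two cases, Step 3 requests two monomials (4.3). None of these requests depends on $\varepsilon$, on the data or on $M$. Put all their coefficients on the list, and let $M$ be a common multiple of the numerators of their nonzero exponents. ∎

*Proof of Theorem 4.1.* We use induction on the number of variables. For $n=0$ the results are constants, which we load.

Suppose that the theorem holds for $n$ variables, and let $f$ be a semialgebraic map of $n+1$ variables $x_1,\dots,x_{n+1}$. Choose an odd integer $N>18/\theta$ and define the semialgebraic map
$$F_j(X)=f_j\bigl(X_1^{1/N},\dots,X_{n+1}^{1/N}\bigr)^N .$$
Compute $X_i=x_i^N\langle N-1\rangle$ by repeated multiplication, and apply Lemma 4.4 to $F$ with these data. We obtain numbers $V_j=F_j(X')\langle18\rangle$, where $X_i'=X_i\langle18\rangle$.

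Put $x_i'=(X_i')^{1/N}$ and return $v_j=\mathrm{fl}(V_j^{1/N})$. Then
$$x_i'=x_i\langle1+17/N\rangle,\qquad v_j=f_j(x')\langle1+18/N\rangle .$$
For small $\varepsilon$ this gives (2.1) with $\alpha=\beta=1+\theta$. Only finitely many programs from Lemma 4.2 have been used, and these contain the only loops. This completes the induction. ∎

Accurate root extraction affects only the values of the constants.

**COROLLARY 4.5.** *Suppose that roots are available only to within a factor of 2, as they are in binary fl arithmetic by dividing the exponent. Then Theorem 4.1 holds with constants $(2+\theta,2+\theta)$.*

*Proof.* To improve an approximation $z$ of $a^{1/k}$, form $w=z^k$ by $k-1$ multiplications and replace $z$ by $z+z(a-w)/(kw)$. This is Newton's method, which is invariant under scaling and converges from every positive starting value. A bounded number of steps therefore brings the relative error $\zeta$ of $z$ below any prescribed constant, provided $\varepsilon$ is small.

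In each further step the errors in $w$ contribute $(k-1)\varepsilon/k$ to first order, and the last addition contributes $\varepsilon$. The remaining rounding errors act on a correction of relative size $O(|\zeta|+\varepsilon)$. So the new relative error is at most
$$(2-1/k)\varepsilon+O(\zeta^2+\varepsilon^2).$$
After $O(\ell)$ steps it is at most $2\varepsilon$.

The program of Theorem 4.1 extracts a bounded number of roots. With this substitution, each of its executions is an admissible execution at precision $2\varepsilon$. Apply the theorem with $\theta/2$. ∎

The data often belong to a class that arbitrary perturbations do not preserve, such as the positive definite matrices or the matrices of a given rank. The next result keeps the perturbed data in the class.

**COROLLARY 4.6.** *Let $\mathbb D\subset R^n$ and $f:\mathbb D\to R^s$ be semialgebraic, and let $\theta>0$. There is a program, which loads $\varepsilon$ as one of its constants, that satisfies (2.1) for small $\varepsilon$ and all $x\in\mathbb D$ with*
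$$x'\in\mathbb D,\qquad \alpha=2+\theta,\qquad\beta=1+\theta .$$

*Proof.* Put $\eta=\theta/4$. For each $(u,e)\in R^{n+1}$, select semialgebraically a point $\pi(u,e)\in\mathbb D$ with
$$|\pi_i(u,e)-u_i|\le(1+2\eta)\,e\,|u_i|\quad\text{for all } i,$$
whenever one exists. Let $F=f\circ\pi$, extended by zero. Apply Theorem 4.1 to $F$, with $\eta$ in place of $\theta$, and run the program on $(x,\mathrm{fl}(\varepsilon))$.

The perturbed data $(u,e)$ satisfy $e=\varepsilon+O(\varepsilon^2)$ and $|x_i-u_i|\le(1+\eta+O(\varepsilon))\varepsilon|u_i|$. So $x$ itself is a candidate for $\pi(u,e)$, and the selection is defined. The point $x'=\pi(u,e)$ satisfies $|x_i'-x_i|\le(2+3\eta+O(\varepsilon))\varepsilon|x_i|$, and the results approximate $f(x')$ as required. ∎

**REMARK 4.7.** The number 2 in Corollary 4.6 is optimal. Take $\mathbb D=\{(x,e):|x-1|\ge e>0\}$ and $f=\operatorname{sign}(x-1)$, and put $\lambda=1+\varepsilon$. Both points $\lambda^{\pm1}(1,\varepsilon/\lambda)$ belong to $\mathbb D$. By Lemma 3.1 they can produce results of the same sign. One of them must then be moved to the other component of $\mathbb D$. If the backward error is $O(\varepsilon)$, this changes its first coordinate by at least $2\varepsilon-O(\varepsilon^2)$.

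## 5. GOOD BEHAVIOR OF THE SIMPLEX METHOD

Fix $m$ and $n$, and consider the LP problems
$$\min\{c^Tx: Ax=b,\ x\ge0\}$$
with an $m\times n$ matrix $A$. By a *finite simplex method* we mean a deterministic pivoting procedure with the following properties in exact arithmetic. Its choices are semialgebraic functions of the data, and it stops after a number of steps bounded in terms of $m$ and $n$. It ends with optimal primal and dual basic solutions, or with the verdict that the problem is infeasible or unbounded. The two-phase method with Bland's rule [4] is an example.

Absolute values and inequalities between arrays are understood entrywise.

**THEOREM 5.1.** *Fix $m$, $n$, a finite simplex method, and $\theta>0$. There is a program with the following properties for all sufficiently small $\varepsilon$ and all $(A,b,c)$.*

(1) *It returns the sequence of bases and the verdict that the exact method produces for a single problem $(A',b',c')$, whose entries differ from the given ones by relative amounts of at most $(1+\theta)\varepsilon$. It also returns every entry of every tableau of that run with relative error at most $(1+\theta)\varepsilon$.*

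(2) *If that run ends at an optimum, the computed basic solutions $\hat x,\hat y$ are exactly primal and dual optimal for a problem $(\tilde A,\tilde b,\tilde c)$ with*
$$|\tilde A-A|\le(3+\theta)\varepsilon|A|,\qquad|\tilde b-b|\le(2+\theta)\varepsilon|b|,\qquad|\tilde c-c|\le(2+\theta)\varepsilon|c| .$$

*Proof.* Code the bases and the verdict by zeros and ones. Append all the tableaux and the final solutions, and pad the record with zeros to a fixed length. This record is a semialgebraic function of $(A,b,c)$. Theorem 4.1, with $\theta/4$ in place of $\theta$, gives (1).

Let $x',y'$ be the final primal and dual solutions for $(A',b',c')$. Then $\hat x=Dx'$ and $\hat y=Ey'$, where $D$ and $E$ are diagonal matrices with diagonal entries within $(1+\theta/4)\varepsilon$ of 1. Put
$$\tilde A=E^{-1}A'D^{-1},\qquad\tilde b=E^{-1}b',\qquad\tilde c=D^{-1}c' .$$
Then $\hat x\ge0$ and $\tilde A\hat x=\tilde b$. Moreover,
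$$\tilde c-\tilde A^T\hat y=D^{-1}(c'-A'^Ty')\ge0,\qquad \tilde c^T\hat x=c'^Tx'=b'^Ty'=\tilde b^T\hat y .$$
So both vectors are optimal. The stated bounds hold for small $\varepsilon$. ∎

The program needs no tolerances depending on $\varepsilon$, and the reported sequence of bases cannot cycle. A regular problem in the sense of [16] remains solvable under small perturbations, so case (2) applies to it once $\varepsilon$ is small enough for that problem.

Part (2) is good behavior in the sense stated in the abstract of [16]: the computed vector solves a nearby problem exactly. In particular,
$$\hat x\ge0,\qquad |b-A\hat x|\le(3+\theta)\varepsilon\,(|A|\hat x+|b|).$$
Thus both residual conditions of [16, Section 3] hold, even at degenerate and ill-conditioned bases. The negative argument of [16] treats the error in the basic solution as an arbitrary error of the permitted size, unrelated to the choice of basis. Our program determines the basis and the solution together, from one perturbed problem. It does not proceed by updating a factorization.

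The same reasoning applies to other problems of fixed size. For instance, the eigenvalues and eigenvectors of a symmetric Toeplitz matrix can be computed as almost exact ones for a nearby symmetric Toeplitz matrix. This is a mixed form of the strong stability of Bunch [7]. Likewise, one can compute the face lattice of a convex hull so that it is exactly that of one nearby point configuration. This is stability in the sense of Fortune [11], for any fixed dimension and number of points.

## 6. CONCLUSION

In the standard model of rounding, degeneracy, ill-conditioning and discontinuous decisions never exclude good behavior for a semialgebraic problem of fixed size. For sufficiently small $\varepsilon$, the error can be reduced essentially to one rounding of each datum and one rounding of each result, and in general no further. A negative theorem for such a problem must therefore restrict the form of the algorithm, limit its cost, or require a given precision to suffice.

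The construction proves existence and is not proposed as a practical method. It handles one variable at a time, the list of auxiliary functions may grow very rapidly, and the threshold $\varepsilon_0$ may be extremely small. It remains to determine which families of problems admit these error constants with program length and $1/\varepsilon_0$ bounded by polynomials in the size of the problem.

## REFERENCES

1. M. Artin and B. Mazur, On periodic points, *Ann. of Math.* 81:82–99 (1965).
2. R. H. Bartels and G. H. Golub, The simplex method of linear programming using LU decomposition, *Comm. ACM* 12:266–268 (1969).
3. C. Beltrán, V. Noferini, and N. Vannieuwenhoven, When can forward stable algorithms be composed stably?, arXiv:2109.10610 (2021).
4. R. G. Bland, New finite pivoting rules for the simplex method, *Math. Oper. Res.* 2:103–107 (1977).
5. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
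6. E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge U.P., 2006.
7. J. R. Bunch, The weak and strong stability of algorithms in numerical linear algebra, *Linear Algebra Appl.* 88/89:49–66 (1987).
8. E. Casablanca, M. Sidaway, S. Soudjani, and P. Zuliani, Verified linear programming via tolerance-aware precision boosting, arXiv:2609.11721 (2026).
9. J. Demmel, I. Dumitriu, and O. Holtz, Toward accurate polynomial evaluation in rounded arithmetic, arXiv:math/0508350 (2005).
10. I. S. Dhillon and B. N. Parlett, Multiple representations to compute orthogonal eigenvectors of symmetric tridiagonal matrices, *Linear Algebra Appl.* 387:1–28 (2004).
11. S. Fortune, Stable maintenance of point set triangulations in two dimensions, in *Proc. 30th IEEE Symposium on Foundations of Computer Science*, 1989, pp. 494–499.
12. M. Gu and S. C. Eisenstat, A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem, *SIAM J. Matrix Anal. Appl.* 15:1266–1276 (1994).
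13. A. Kiełbasiński, Basic concepts in numerical error analysis (suggested by linear algebra problems), in *Mathematical Models and Numerical Methods*, PWN, Warsaw, 1978, pp. 223–232.
14. J.-M. Lion and J.-P. Rolin, Théorème de préparation pour les fonctions logarithmico-exponentielles, *Ann. Inst. Fourier* 47:859–884 (1997).
15. D. J. Miller, A preparation theorem for Weierstrass systems, *Trans. Amer. Math. Soc.* 358:4395–4439 (2006).
16. W. Ogryczak, The simplex method is not always well behaved, *Linear Algebra Appl.* 109:41–57 (1988).
17. A. Parusiński, Lipschitz stratification of subanalytic sets, *Ann. Sci. École Norm. Sup.* 27:661–696 (1994).
18. D. M. Priest, Algorithms for arbitrary precision floating point arithmetic, in *Proc. 10th IEEE Symposium on Computer Arithmetic*, 1991, pp. 132–143.
19. J.-P. Serre, *Topics in Galois Theory*, Jones and Bartlett, Boston, 1992.
20. K. Shirayanagi and M. Sweedler, A Theory of Stabilizing Algebraic Algorithms, Tech. Report 95-28, Mathematical Sciences Institute, Cornell Univ., 1995.
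21. L. Zielinski and J. Hsu, Synthesizing backward error bounds, backward, arXiv:2604.15633 (2026).
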